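# Polynomial-time significance testing with exact itemset constraints on few items, for 0–1 data with unsaturated margins

Claude

*Autonomous unpublished manuscript*

**Abstract** To test whether some itemsets explain a 0–1 dataset, one needs random datasets with the same row sums, column sums and itemset supports. This sampling problem is NP-hard in general. We give a polynomial-time almost uniform sampler and a fully polynomial randomized approximate counting scheme under two restrictions: the itemsets together involve a bounded number of items, and the margins are *unsaturated*. For data with $L$ ones, the latter holds in particular if $r_{\max}c_{\max}\le(1-\delta)L$ and $r_{\max}^2\le L/\delta$ for a fixed $\delta>0$. The itemsets may overlap and their supports are arbitrary. The proof shows that a corrected maximum entropy formula counts the datasets to within a polynomial factor. For unsaturated margins it follows that a bounded number of most informative itemsets of bounded size can be found in polynomial time, up to an additive error in the *p* value.

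**Keywords** Pattern mining · Swap randomization · Approximate counting · Maximum entropy

## 1 Introduction

Lijffijt, Papapetrou and Puolamäki (2014) judge a set of patterns by the *p* value of the data after the patterns are imposed on a null model. In their itemset application, the null model is uniform over the binary matrices with the observed margins, and each pattern fixes the support of an itemset.

Their algorithms presuppose that these *p* values can be computed. However, sampling from the constrained model is NP-hard (Hanhijärvi et al. 2009). Their experiment therefore uses a Markov chain that keeps the supports only approximately, and it reaches values near $10^{-300}$ through a fitted normal distribution. As they report, the inexact supports keep the *p* value far from one even when every itemset is imposed.

A difficulty is already visible with the two transactions $ABC$ and $DEF$. Exactly two matrices have these margins and give $ABC$ support one, and every swap destroys that support. On the other hand, the hardness proof uses a growing number of itemsets, whereas the framework looks for a small explanation. This raises the question of whether small explanations can be evaluated in polynomial time.

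We show that they can when the margins are *unsaturated* (Definition 1). Informally, the margins should not nearly force any cell to be one, and no transaction should be much longer than the square root of the number of ones. The class contains sparse data, dense data and the densities in between. It allows very unequal row and column sums, including sums equal to one.

For unsaturated margins and constraints on a bounded number of items, the contributions are:

- a formula for the number of constrained datasets that is correct to within a polynomial factor (Theorem 1),
- polynomial-time approximate counting and almost uniform sampling, with every constraint satisfied exactly (Theorem 2), and
- polynomial-time approximation of *p* values and of the most informative set of itemsets (Corollary 1).

The degree of the polynomial depends on the number of items and on $\delta$, and we make no claim of practical speed. We do not settle whether polynomial time is possible for arbitrary margins.

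## 2 Definitions and algorithms

### 2.1 Definitions

Let $\omega_0$ be an $m\times n$ binary matrix without empty rows or columns. Its row sums are $r_i$ and its column sums are $c_j$. Write $L=\sum_i r_i$, $R=\max_i r_i$ and $c(U)=\sum_{j\in U}c_j$. Note that $m,n,R\le L$.

Let $\Omega$ be the set of binary matrices with these margins. The *support* of a set of columns is the number of rows that have ones in all of them. For a family $I$ of itemsets, $\Omega_I\subseteq\Omega$ consists of the matrices in which each itemset of $I$ has the same support as in $\omega_0$. For a test statistic $T$, put
$$p(I)=|\{\omega\in\Omega_I:T(\omega)\ge T(\omega_0)\}|\,/\,|\Omega_I|.$$

**Problem 1** (Lijffijt et al. 2014) Among given candidate itemsets, find a family $I$ of size $k$ that maximizes $p(I)$.

**Definition 1** Let $0<\delta\le1/2$. The margins are *$\delta$-unsaturated* if $R\cdot\max(R,c_{\max})\le L/\delta$ and some real matrix $\zeta$ with the same margins satisfies
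$$0\le\zeta_{ij}\le\min\Big(1-\delta,\ \frac{r_ic_j}{\delta L}\Big).$$

The condition can be checked by a flow computation, and it does not involve the supports.

*Example.* If $Rc_{\max}\le(1-\delta)L$ and $R^2\le L/\delta$, we can take $\zeta_{ij}=r_ic_j/L$.

Fix a set $D$ of $d$ columns, and call the other columns *ordinary*. The *table* of a matrix records how many rows show each of the $2^d$ patterns on $D$. It determines the support of every itemset contained in $D$.

The *type* $t_i$ of row $i$ is its number of ones in $D$, and $\rho_i=r_i-t_i$. Let $N(t)$ be the number of binary matrices on the ordinary columns with row sums $\rho_i$ and column sums $c_j$.

A *subproblem* $\tau$ pins the types of some rows to values $0\le t_i\le\min(d,r_i)$, and prescribes the number $h_s$ of unpinned rows of each type $s$. All rows with $r_i\le d$ must be pinned, and the types must add up to $c(D)$. Let $Z_\tau=\sum_tN(t)$, summed over the type vectors consistent with $\tau$.

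### 2.2 Algorithms

The *maximum entropy model* $Q$ of a subproblem has independent rows. An unpinned row $i$ chooses a set $S$ of ordinary columns with probability proportional to
$$w_{r_i-|S|}\prod_{j\in S}y_j.$$
Here $y_j>0$, and $w_s$ is positive if $h_s>0$ and zero otherwise. A pinned row chooses among the sets of size $\rho_i$ with probability proportional to $\prod_{j\in S}y_j$. The parameters are fitted so that the expected column sums are $c_j$ and the expected type counts are $h_s$.

Let $H$ be the entropy of $Q$, and let $z_{ij}$ be the probability that cell $(i,j)$ is one. For $z\in[0,1]^m$ with integer sum $c$, let $\Gamma(z)$ be the logarithm of the probability that independent Bernoulli variables with means $z_i$ add up to $c$. Our estimate of $Z_\tau$ is
$$\hat Z_\tau=\exp\Big(H+\sum_{j\notin D}\Gamma(z_{\cdot j})\Big).\tag{1}$$

Algorithm 1 uses this estimate to guide the tree walk of Sinclair and Jerrum (1989).

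**Algorithm 1** Sampling $t$ with probability approximately proportional to $N(t)$.

*Input:* a subproblem $\tau$, and a bound $B$ on the multiplicative error of (1).

1. Consider the tree rooted at $\tau$ in which the children of a subproblem pin its next unpinned row in all consistent ways.
2. Give the edge above a node $\tau'$ the weight $\hat Z_{\tau'}$, computed when needed.
3. Run the lazy weighted random walk until it has mixed. Restart unless it ends at a leaf $t$.
4. Estimate $N(t)$ and return $t$ with probability $N(t)/(2B\hat Z_t)$. Otherwise restart.

## 3 Theoretical results

Sections 3.1 and 3.2 prepare the proof that (1) is accurate, which is given in Sect. 3.3. Section 3.4 analyses the algorithm.

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. All implied constants, including the constant $\gamma>0$ below, depend only on $d$ and $\delta$. Until Sect. 3.4 we assume that the margins are $\delta$-unsaturated and that $R>R_0$, where $R_0=R_0(d,\delta)\ge d$ is sufficiently large. Then $L$ is large too.

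### 3.1 Bernoulli sums and slice laws

A *Bernoulli sum* is a sum of independent 0–1 variables. The *slice law* with weights $y$ and size $k$ gives a $k$-set $S$ the probability $\prod_{j\in S}y_j/e_k(y)$, where $e_k$ is the elementary symmetric polynomial.

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Products of elementary symmetric polynomials and nonnegative linear forms are stable. We use four known results.

**(F1)** Differentiation, positive rescaling of variables and taking the multiaffine part preserve stability, unless the result is zero. If a random set has a stable generating polynomial, the size of its intersection with any fixed set is distributed as a Bernoulli sum (Choe et al. 2004; Borcea et al. 2009).

**(F2)** If $f$ is stable with nonnegative coefficients, its coefficient of $x^h$ is at least $\prod_s(h_s^{h_s}e^{-h_s}/h_s!)\cdot\inf_{x>0}f(x)/x^h$ (Gurvits 2009).

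**(F3)** If $f,g$ are multiaffine and stable with nonnegative coefficients $f_S,g_S$, then for every vector $\alpha$ with entries in $[0,1]$,
$$\sum_Sf_Sg_S\ge\prod_e\alpha_e^{\alpha_e}(1-\alpha_e)^{1-\alpha_e}\ \inf_{x>0}\frac{f(x)}{x^\alpha}\ \inf_{x>0}\frac{g(x)}{x^\alpha}$$
(Anari and Oveis Gharan 2017; see also Straszak and Vishnoi 2019).

**(F4)** Binary matrices with given margins can be counted to relative error $\varepsilon$, and sampled to total variation error $\varepsilon$, in randomized time polynomial in their size and $1/\varepsilon$ (Jerrum et al. 2004).

Write KL for relative entropy and $\mathrm{kl}(p,q)$ for its Bernoulli case. For $p,q\ge0$ put $\mathrm{dv}(p,q)=p\log(p/q)-p+q$. Then
$$\mathrm{kl}(p,q)\ge\mathrm{dv}(p,q)\quad(p,q\le1),\qquad \mathrm{dv}(p,q)\ge\frac{(p-q)^2}{2\max(p,q)},\tag{2}$$
$$(p-q)^2\lesssim\frac{\mathrm{dv}(p,q)}{\log(1/\xi)}\qquad(p\le1,\ q\le\xi\le e^{-4}).\tag{3}$$
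For (3), use (2) if $p\le\sqrt\xi$, and $\mathrm{dv}(p,q)\ge p(\log(p/q)-1)$ otherwise.

Let $P$ be the law of a Bernoulli sum with variance $\sigma^2$, and let $\nabla P(k)=P(k)-P(k-1)$. Fourier inversion and Chebyshev's inequality give, respectively,
$$|\nabla^aP|\lesssim(1+\sigma)^{-a-1}\quad(a\le4),\qquad\max P\gtrsim(1+\sigma)^{-1}.\tag{4}$$
The law $P$ is log-concave, and its mean is a mode whenever it is an integer (Darroch 1964). A subscript $-i$ means that variable $i$ is omitted.

**Lemma 1** *Let $z\in[0,1-\gamma]^m$ have integer sum $c\ge1$, and put $\psi_c(x)=(x^2+x^4\log(c+1))/c$. There is a vector $u$ with $|u_i|\lesssim z_i/c$ such that:*

(a) *The derivative of $\Gamma$ at $z$ in a direction $x$ with $\sum_ix_i=0$ is $u\cdot x$.*

(b) *Conditioned on the sum being $c$, the Bernoulli variables have means $\pi_i$ with $|\pi_i-z_i|\le2z_i\|u\|_\infty$.*

(c) *For every $p\in[0,1]^m$ with sum $c$,*
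$$\Gamma(p)-\Gamma(z)-u\cdot(p-z)\lesssim\sum_i\psi_c(p_i-z_i).$$

*Proof* All laws and differences are evaluated at $c$. Since $P=(1-z_i\nabla)P_{-i}$,
$$\partial_iP=-\nabla P_{-i}=-\nabla P-z_i\nabla^2P_{-i}.$$
Put $u_i=-z_i\nabla^2P_{-i}/P$. As $\sigma^2\asymp c$, (4) gives the bound on $u_i$, and (a) follows.

Next, $\pi_i-z_i=z_i(1-z_i)(u_i-\nabla P/P)$. These numbers add up to zero, so $\nabla P/P$ is a weighted average of the $u_i$. This gives (b).

For (c), suppose first that $\sum_ip_i(1-p_i)\ge\gamma c/4$. By concavity, $\sigma^2\asymp c$ on the whole segment from $z$ to $p$. At a point $z'$ of this segment and for $i\ne l$,
$$\partial_i\partial_lP=\nabla^2P_{-il}=\alpha_i+\alpha_l+z'_iz'_l\nabla^4P_{-il},\qquad\alpha_i=\nabla^2P_{-i}-\tfrac12\nabla^2P.$$
Also $\partial_i^2P=0$. With $x=p-z$ we have $\sum_{i\ne l}x_ix_l(\alpha_i+\alpha_l)=-2\sum_i\alpha_ix_i^2$. By (4) and $\|z'\|_2^2\le c$, the second derivative of $P$ along $x$ is $O(c^{-3/2}\|x\|_2^2)$. Hence $(\log P)''\le P''/P\lesssim\|x\|_2^2/c$, and Taylor's formula applies.

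Otherwise, the entries $p_i\le1-\gamma/2$ add up to less than $c/2$. So at least $c/2$ entries have $p_i-z_i\ge\gamma/2$, and the right side of (c) is $\gtrsim\log(c+1)$. The left side is $\lesssim\log(c+1)$, because $\Gamma(p)\le0$, $e^{\Gamma(z)}\gtrsim c^{-1/2}$ and $|u\cdot(p-z)|\lesssim1$. □

For a set $V$ of weighted columns, let $y(V)$ be its total weight, and let $\mathrm{rest}(V)$ be its weight outside its $R$ heaviest columns. Call $V$ *spread* if $R\max_Vy\lesssim\mathrm{rest}(V)$, and *flat* if $\max_Vy\lesssim\min_Vy$. Under a slice law of size $k$ on $V$,
$$(k+1)\,e_{k+1}(y)/e_k(y)=E\,y(V\setminus S).\tag{5}$$

**Lemma 2** *Let $\nu$ be a slice law of size $k$ on $V$, with marginals $\pi_j=\pi_j(k)$.*

(a) *Suppose $k\ge1$ and all $\pi_j\le1-\gamma$. Let $\tilde\pi$ have sum $k$ and satisfy $|\tilde\pi_j-\pi_j|\le\kappa\pi_j$, where $\kappa\le\gamma/2$. Then the slice law $\tilde\nu$ with marginals $\tilde\pi$ has $\mathrm{KL}(\tilde\nu\|\nu)\lesssim\kappa^2k$.*

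(b) *Any law $\nu'$ on $k$-sets with marginals $p_j$ has $\mathrm{KL}(\nu'\|\nu)\ge\sum_j\mathrm{dv}(p_j,\pi_j)$.*

(c) *If $V$ is spread or flat and $0\le k<\min(R,|V|)$, then $|\pi_j(k+1)-\pi_j(k)|\lesssim y_j/y(V)$.*

*Proof* (a) For two columns $j\ne l$, let $\nu_{00},\nu_{01},\nu_{10},\nu_{11}$ be the joint probabilities of their indicators. Newton's inequality gives $\nu_{00}\nu_{11}\le(1-1/k)\nu_{01}\nu_{10}$. Therefore
$$-\mathrm{Cov}_{jl}=\nu_{01}\nu_{10}-\nu_{00}\nu_{11}\ge\nu_{01}\nu_{10}/k\ge\pi_j(1-\pi_j)\pi_l(1-\pi_l)/k.$$
The rows of the covariance matrix sum to zero. It thus dominates a constant multiple of $\mathrm{diag}(\pi)-\pi\pi^{\mathsf T}/k$.

Put $x=\tilde\pi-\pi$. For $0\le s\le1$, the vector $\pi+sx$ has entries in $(0,1)$, so it is the marginal vector of a slice law $\nu_s$. The same covariance bound holds for $\nu_s$. The function $\mathrm{KL}(\nu_s\|\nu)$ and its derivative vanish at $s=0$. Its second derivative is $x^{\mathsf T}\mathrm{Cov}(\nu_s)^{+}x\lesssim\sum_jx_j^2/\pi_j\le\kappa^2k$, where $+$ denotes the pseudoinverse.

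(b) The function $e_k^{1/k}$ is concave and homogeneous (Marcus and Lopes 1957). Its tangent bound at $y$ gives $E_\nu\prod_{j\in S}(p_j/\pi_j)\le(\sum_jp_j/k)^k=1$. The variational formula for KL then gives $\mathrm{KL}(\nu'\|\nu)\ge\sum_jp_j\log(p_j/\pi_j)$, which is the claim. The case $k=0$ is trivial.

(c) Put $x=e_k/e_{k+1}$, $p_j=xy_j/(1+xy_j)$ and $v_j=p_j(1-p_j)$. The Bernoulli sum with means $p_j$ has $P(k)=P(k+1)=\max P$. From $\nabla P(k+1)=0$ we get $\nabla P_{-j}(k)=-(1-p_j)\nabla^2P_{-j}(k+1)$. So by (4),
$$|\pi_j(k+1)-\pi_j(k)|=p_j|\nabla P_{-j}(k)|/P(k)\lesssim v_j\Big/\sum_lv_l.$$
If $V$ is flat, all $v_l$ are comparable. If $V$ is spread, (5) gives $x\le R/\mathrm{rest}(V)$, so $xy_l\lesssim1$ and $v_l\asymp xy_l$. □

### 3.2 The fitted model

Let $z^t_{ij}$ be the probability of cell $(i,j)$ under $Q$, given the type $t_i$. Let $Y$ be the total weight of the ordinary columns.

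**Lemma 3** *Every subproblem has $Z_\tau>0$ and a maximum entropy model. Its set of ordinary columns is spread, and*
$$\frac{y_j}Y\asymp\frac{c_j}L,\qquad z^t_{ij}\asymp\frac{\rho_ic_j}L,\qquad z^t_{ij}\le1-2\gamma,\qquad|z^t_{ij}-z_{ij}|\lesssim\frac{c_j}L.\tag{6}$$

*Proof* Put $\theta=\delta^3/20$. The types add up to $c(D)\le dL/(\delta R)$, which is an arbitrarily small fraction of $L$ when $R_0$ is large.

*Slack.* Let $U$ be a set of $v$ ordinary columns, $1\le v\le R$. The longest row of $\zeta$ has mass at least $\delta R$ outside $U$, so Definition 1 gives $L-c(U)\ge\delta^2L$. Writing $\zeta_i(U)=\sum_{j\in U}\zeta_{ij}$,
$$\sum_i\min(r_i,v)-c(U)=\sum_i\min\big(r_i-\zeta_i(U),\,v-\zeta_i(U)\big)\ge\frac{\delta v}R\,(L-c(U)).$$
Subtracting $c(D)$ yields
$$\sum_i\min(\rho_i,v)\ge c(U)+\delta^3\theta L/2\qquad(\theta R\le v\le R).\tag{7}$$

For small $v$, put $\beta(\rho)=\min\big((1-\delta/2)v,\ 2\rho v/(\delta^2R)\big)$. We have $\zeta_i(U)\le\min\big((1-\delta)v,\ r_iv/(\delta^2R)\big)$, so
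$$\beta(\rho_i)\ge\zeta_i(U)+\frac{\delta r_iv}{2R}-\frac{2t_iv}{\delta^2R}.$$
Consequently
$$\sum_i\beta(\rho_i)>c(U)\quad\text{and}\quad\beta(\rho)\le\min(v,\rho/2)\qquad(1\le v\le\theta R).\tag{8}$$
The derivations are linear in $\sum_it_i$. So (7) and (8) also hold in expectation for random types with mean total $c(D)$.

*Existence.* Since $c(D)<\delta^2L$, there are more than $R$ ordinary columns. For every consistent $t$, the Gale–Ryser inequality $c(U)\le\sum_i\min(\rho_i,|U|)$ is strict for all nonempty proper sets $U$ of ordinary columns. This follows from (7) and (8), and is trivial for $|U|>R$. Thus $N(t)>0$.

Strictness also puts $c$ in the relative interior of the Minkowski sum of the hypersimplices of sizes $\rho_i$. So $c$ is the mean of row laws with full support on the $\rho_i$-sets. Averaging each row law over all consistent $t$ gives full-support row laws with the required means. Hence the exponential family contains a model with these means.

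*Spread.* Sort the weights so that $y_1\ge y_2\ge\cdots$, and put $Y_v=\sum_{j>v}y_j$. Consider a row of size $\rho$ with $X$ ones among the first $v$ columns. Exchanging a column $j\le v$ with a column $l>v$ shows that
$$E[(v-X)(\rho-X)]=\sum_{j\le v<l}\frac{y_l}{y_j}\Pr(j\in S,\,l\notin S)\le\frac{Y_v}{y_v}\,EX.\tag{9}$$

Put $g=Y_v/(vy_v)$ and $G=\min(\rho,v)-X$. If $\rho\le v/2$, then $v-X\ge v/2$ and (9) gives $EG\le2g\rho$. Otherwise $EG^2\le gv^2$, so $EG\le2\sqrt g\,\rho$. Summing over the rows and using (7) shows that $g\gtrsim1$ for $\theta R\le v\le R$. In this range $y_v\lesssim Y_v/R$, so $Y_{v-1}\le(1+O(1/R))Y_v$. With $v_0=\lceil\theta R\rceil$, there is therefore a constant $K$ such that
$$y_{v_0}<KY_R/R,\qquad Y_{v_0-1}\le\theta KY_R.$$

Suppose that $y_1\ge KY_R/R$, and let $v<v_0$ be the last index with $y_v\ge KY_R/R$. Then $Y_v\le2\theta KY_R\le2\theta Ry_v$. By (9) and Jensen's inequality, $x=EX$ satisfies
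$$(v-x)(\rho-x)\le2\theta Rx.$$
If $x<\beta(\rho)$, then $\rho\ge1$ and this implies $\delta v\rho/4\le4\theta\rho v/\delta^2$, contrary to the choice of $\theta$. So $x\ge\beta(\rho)$ for every row and type. By (8), the first $v$ columns then receive more ones in expectation than prescribed. This contradiction proves $Ry_1\lesssim Y_R$, and hence $Y\asymp Y_R$.

*Cell probabilities.* By (5), applied without column $j$, the odds $z^t_{ij}/(1-z^t_{ij})$ lie between $\rho_iy_j/Y$ and $\rho_iy_j/Y_R\lesssim1$. Thus $z^t_{ij}\asymp\rho_iy_j/Y$, and $z^t_{ij}\le1-2\gamma$ for a suitable $\gamma$. Averaging over types and summing over rows gives $c_j\asymp Ly_j/Y$. The last bound in (6) is Lemma 2(c), applied at most $d$ times. □

We shall expose the columns one at a time, from the highest index down. The next lemma chooses the order.

**Lemma 4** *The ordinary columns can be numbered so that every $V_j=\{1,\dots,j\}$ is spread or flat, and the numbers $\eta_j=c_j/c(V_j)$ satisfy $\sum_j\eta_j\lesssim\log L$ and $\sum_j\eta_j^2\lesssim1$.*

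*Proof* Start from the sorted order, padded with zero weights. Let $J$ be the first index with $y_J\le2y_{J+2R}$. Before $J$ the weights halve every $2R$ steps. So the columns before $J$ of weight at most $Y_R/(16R)$ have total weight at most $Y_R/4$.

If the columns from $J$ on have total weight at least $Y_R/2$, let $V$ consist of them. Its $2R+1$ heaviest weights are within a factor of two of each other. Otherwise, let $V$ consist of all columns of weight above $Y_R/(16R)$. This set is flat and has $\mathrm{rest}(V)\ge Y_R/4$.

In both cases $\mathrm{rest}(V)\gtrsim Y$, so every superset of $V$ is spread. Also, the $j$ heaviest columns of $V$ form a spread or flat set for every $j$. Number $V$ first, in order of decreasing weight, and then the other columns. By (6), $\eta_j\lesssim1/j$ inside $V$ and $\eta_j\lesssim c_j/L$ outside $V$. □

### 3.3 The entropy formula

**Theorem 1** *If the margins are $\delta$-unsaturated and $R>R_0(d,\delta)$, every subproblem satisfies*
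$$|\log Z_\tau-\log\hat Z_\tau|\lesssim\log L.$$

*Proof* The function $\log Q$ is affine in the column sums and the type counts. So every matrix counted by $Z_\tau$ has probability $e^{-H}$ under $Q$. Write $\Gamma_j=\Gamma(z_{\cdot j})$.

**Lower bound.** Draw $t$ from $Q$. The generating polynomial of the type counts is a product of linear forms, and the mean counts are $h$. The infimum in (F2) is then one, so $t$ is consistent with $\tau$ with probability at least $L^{-O(1)}$.

Put $\Delta_j=c_j-\sum_iz^t_{ij}$ and $\kappa=C\sqrt{(\log L)/L}$. Call a consistent $t$ *good* if $|\Delta_j|\le\kappa c_j$ for all $j$. By (6), $\Delta_j$ is a sum of at most $L$ independent centred terms of size $O(c_j/L)$. For a large constant $C$, Hoeffding's inequality shows that the good $t$ still have probability at least $L^{-O(1)}$.

Fix a good $t$ and put
$$\tilde z_{ij}=z^t_{ij}+\frac{\rho_i\Delta_j}{L-c(D)}.$$
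Since $\sum_j\Delta_j=0$, this matrix has row sums $\rho_i$ and column sums $c_j$. Moreover $|\tilde z_{ij}-z^t_{ij}|\lesssim\kappa z^t_{ij}$. Rows with $\rho_i=0$ can be ignored in the next step.

Apply (F3) with one variable per cell and $\alpha=\tilde z$. Take $f$ to be the product of the polynomials $e_{\rho_i}$ of the rows, and $g$ the product of the polynomials $e_{c_j}$ of the columns. The logarithm of $\inf e_k(x)/x^\pi$ is the entropy $\mathcal H(\pi)$ of the slice law with marginals $\pi$. With $H_2$ the binary entropy, we obtain
$$\log N(t)\ge\sum_i\mathcal H(\tilde z_{i\cdot})+\sum_j\Big(\mathcal H(\tilde z_{\cdot j})-\sum_iH_2(\tilde z_{ij})\Big).\tag{10}$$

For the rows, compare with the slice law of weights $y$. By Lemma 2(a), the first sum in (10) is at least
$$\sum_i\log e_{\rho_i}(y)-\sum_jc_j\log y_j-O(\kappa^2L)=H+\log Q(t)-O(\log L).$$

For column $j$, compare with independent Bernoulli variables of means $\tilde z_{ij}$, conditioned on their sum. By Lemma 1(b) and (6), the conditioning changes the marginals by a relative amount $O(R/L)$. By Lemma 2(a), the $j$th bracket in (10) is at least $\Gamma(\tilde z_{\cdot j})-O(c_jR^2/L^2)$. These errors add up to $O(R^2/L)=O(1)$.

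Finally, Lemma 1(a), applied along the segments from $z_{\cdot j}$ to $\tilde z_{\cdot j}$, gives
$$\sum_j|\Gamma(\tilde z_{\cdot j})-\Gamma_j|\lesssim\sum_{i,j}\frac{r_i}L\Big(\frac{c_j}L+\frac{\kappa r_ic_j}L\Big)\lesssim1+\kappa R\lesssim\log L.$$
Thus $N(t)\ge L^{-O(1)}Q(t)\hat Z_\tau$. Summing over the good $t$ proves the lower bound.

**Upper bound.** Let $\mu$ be uniform on the matrices counted by $Z_\tau$, so that $\mathrm{KL}(\mu\|Q)=H-\log Z_\tau$. Expectations below are under $\mu$.

*Step 1: exposing the columns.* Number the columns as in Lemma 4. Expose $t$, and then the columns in decreasing order. Just before column $j$ is exposed, let $p_{ij}$ and $q_{ij}$ be the conditional probabilities of cell $(i,j)$ under $\mu$ and $Q$.

Under $Q$, the cells of this column are conditionally independent. Its conditional relative entropy is therefore $\sum_i\mathrm{kl}(p_{ij},q_{ij})$ plus its relative entropy with respect to independent cells of means $p_{ij}$. The latter is at least $-\Gamma(p_{\cdot j})$, because the column always has sum $c_j$ under $\mu$. The chain rule gives
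$$\log Z_\tau\le H+\sum_jE\,\Gamma(p_{\cdot j})-\mathcal S,\qquad\mathcal S=\sum_{i,j}E\,\mathrm{kl}(p_{ij},q_{ij}).\tag{11}$$

By Lemma 1(c), with $|u_{ij}|\lesssim r_i/L$ and a constant $C_1$,
$$\sum_j\big(E\,\Gamma(p_{\cdot j})-\Gamma_j\big)\le\sum_{i,j}u_{ij}E(p_{ij}-z_{ij})+C_1\sum_{i,j}E\,\psi_{c_j}(p_{ij}-z_{ij}).\tag{12}$$
It suffices to bound the right side by $\mathcal S+O(\log L)$.

Let $\bar p_{ij}=E[p_{ij}\mid t]$. Let $K_i$ be the relative entropy of row $i$ under $\mu(\cdot\mid t)$ with respect to its law under $Q(\cdot\mid t)$. The number $q_{ij}$ depends only on $t_i$ and the exposed part of row $i$. So the chain rule and convexity give the first inequality below, and Lemma 2(b) gives the second:
$$\sum_iEK_i\le\mathcal S,\qquad\sum_j\mathrm{dv}(\bar p_{ij},z^t_{ij})\le K_i.\tag{13}$$

*Step 2: the linear term.* Convex duality gives $4u(p-q)\le\mathrm{dv}(p,q)+q(e^{4u}-1-4u)$. Apply this with $p=\bar p_{ij}$ and $q=z^t_{ij}$. By (6),
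$$\sum_{i,j}u_{ij}^2z^t_{ij}\lesssim R^2/L\lesssim1,\qquad\sum_{i,j}|u_{ij}|\,|z^t_{ij}-z_{ij}|\lesssim1.$$
So the first sum on the right of (12) is at most $\mathcal S/4+O(1)$.

*Step 3: replacing $p$ by $q$.* Omitting indices, we claim that
$$C_1\psi_c(p-z)\le\tfrac14\mathrm{kl}(p,q)+O(\psi_c(q-z)).\tag{14}$$
As $\psi_c(p-z)\le8\psi_c(p-q)+8\psi_c(q-z)$, we need only bound $\psi_c(p-q)$. If $c\ge L^{1/4}$, then (2) suffices, since $L$ is large.

If $c<L^{1/4}$, then $z\lesssim L^{-1/4}$. Choose a constant $\xi$ so small that (3) suffices whenever $q\le\xi$. When $q>\xi$ we have $q-z\ge\xi/2$, so $\psi_c(p-q)\le\psi_c(1)\le(2/\xi)^4\psi_c(q-z)$. This proves (14).

*Step 4: fluctuations of the rows.* Condition on $t$. Let $k_{ij}$ be the number of ones of row $i$ in $V_j$. Let $a_{ij}$ and $b_{ij}$ be its means under $\mu$ and $Q$. By (6),
$$\sum_i(a_{ij}+b_{ij})\lesssim c(V_j),\qquad\eta_jb_{ij}\lesssim1.\tag{15}$$

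Under both laws, $k_{ij}$ is distributed as a Bernoulli sum. For $Q$ this is immediate from (F1). For $\mu$, apply $\prod_l\partial_l^{c_l-1}$ to $\prod_{i'\ne i}e_{\rho_{i'}}(x)$, take the multiaffine part, and replace $x_l$ by $x_l/c_l$. Up to a constant, the result is the generating polynomial of the set of zeros of row $i$. So (F1) applies again.

Now $q_{ij}$ is the marginal of column $j$ in the slice law of size $k_{ij}$ on $V_j$, and its mean under $Q$ is $z^t_{ij}$. Lemma 2(c) and (6) give $|q-z|\lesssim X+W+c/L$, where
$$X=\min(1,\eta|a-b|),\qquad W=\min\big(1,\eta(|k-a|+\sqrt b)\big).$$
The moments of a Bernoulli sum give $EW^2\lesssim\eta^2(a+b)$ and $EW^4\lesssim\eta^4(a+a^2+b^2)$. If $X<1$, then $\eta a\lesssim1$ by (15). If $X=1$, then $W^4\le X^2$. In either case $EW^4\lesssim\eta^3(a+b)+X^2$.

Also $\sum_{i,j}\psi_{c_j}(c_j/L)\lesssim\log L$, because $m\le L$. Summing with (15) gives
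$$\sum_{i,j}E[\psi_{c_j}(q_{ij}-z_{ij})\mid t]\lesssim\log L+\sum_j(\eta_j+\eta_j^2\log L)+\sum_{i,j}\frac{\log(c_j+1)}{c_j}X_{ij}^2.\tag{16}$$
The middle sum is $O(\log L)$ by Lemma 4.

*Step 5: bias of the rows.* Fix $i$ and consider the last sum in (16). The log-sum inequality and (13) give $\mathrm{dv}(a_{ij},b_{ij})\le K_i$. By (2), $(a-b)^2\le2(b+|a-b|)K_i$. With (15) this yields $X_{ij}^2\lesssim\eta_jK_i$. So the columns with $c_j>\log^3L$ contribute $O(K_i/\log L)$.

For the other columns, $\log(c_j+1)\lesssim\log\log L$. We use the weighted Hardy inequality (Hardy et al. 1952), valid for all positive $c_j$ and real $x_j$:
$$\sum_jc_j\Big(\frac{x_1+\dots+x_j}{c_1+\dots+c_j}\Big)^2\le4\sum_j\frac{x_j^2}{c_j}.$$
With $x_j=\bar p_{ij}-z^t_{ij}$ it gives
$$\sum_j\frac{X_{ij}^2}{c_j}\le4\sum_j\frac{(\bar p_{ij}-z^t_{ij})^2}{c_j}\lesssim\frac{K_i}{\log L}.$$
The last step uses (13), together with (2) if $c_j\ge L^{1/4}$ and with (3) for $\xi=O(L^{-1/4})$ otherwise.

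Averaging (16) over $t$ and combining Steps 2–5, the right side of (12) is at most
$$O(\log L)+\Big(\frac12+O\Big(\frac{\log\log L}{\log L}\Big)\Big)\mathcal S.$$
For large $R_0$ the coefficient of $\mathcal S$ is below one, and (11) completes the proof. □

### 3.4 Counting and sampling

**Theorem 2** *Fix $d$ and $\delta$. Suppose the margins are $\delta$-unsaturated and $|D|=d$. Let $\mathcal E$ be a set of tables whose membership can be decided in polynomial time, and let $\Omega(\mathcal E)$ consist of the matrices of $\Omega$ with table in $\mathcal E$. In time polynomial in $L$ and $1/\varepsilon$, one can decide whether $\Omega(\mathcal E)$ is empty and, if it is not:*

(a) *compute $\log|\Omega(\mathcal E)|$ deterministically to within $O(\log L)$;*

(b) *estimate $|\Omega(\mathcal E)|$ to relative error $\varepsilon$ with probability at least $3/4$;*

(c) *output a member of $\Omega(\mathcal E)$ whose law is within total variation distance $\varepsilon$ of uniform.*

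*Proof* A *profile* lists the type counts among the rows of sum $v$, for each $v\le R_0$, and the type counts among all remaining rows. There are polynomially many profiles. For each admissible one, pin the rows of sum at most $R_0$ in one consistent way. This gives a subproblem $\tau$.

By symmetry, $\Omega(\mathcal E)$ contains $G_\tau Z_\tau$ matrices with this profile. Here $G_\tau$ is the number of consistent pinnings, multiplied by the number of valid fillings of $D$ for one consistent type vector. It is a sum of products of multinomial coefficients over at most $(m+1)^{2^d}$ tables. So these objects can be counted and sampled directly, and it remains to treat $Z_\tau$.

If $R\le R_0$, all rows are pinned. Dynamic programming over the columns then counts and samples exactly, the state being the number of rows with each residual sum. Assume from now on that $R>R_0$. Then every $Z_\tau$ is positive, which decides emptiness.

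*Computing (1).* The entropy $H$ is the minimum, over $(\log y,\log w)$, of the convex function
$$F=\sum_i\log(\text{normalizer of row }i)-\sum_jc_j\log y_j-\sum_sh_s\log w_s.$$
Normalize $Y=1$ and $\max_sw_s=1$. Then $y_j\gtrsim1/L$ by (6). Each type with $h_s>0$ has probability at least $1/m$ in some unpinned row, so $|\log w_s|$ is polynomially bounded too. The ellipsoid method therefore minimizes $F$ to any inverse polynomial accuracy.

The gap $F-H$ is the relative entropy of $Q$ with respect to the computed model. Pinsker's inequality gives all $z_{ij}$ to inverse polynomial accuracy. This suffices, because $e^{\Gamma_j}\gtrsim L^{-1/2}$ and this probability is 1-Lipschitz in each $z_{ij}$. Theorem 1 now gives (a), and a bound $B=L^{O(1)}$ for Algorithm 1.

*The tree walk.* Each level of the tree has total edge weight between $Z_\tau/B$ and $BZ_\tau$. The subtree below an edge has at most $mB^2$ times the weight of that edge. So the conductance of the walk, the stationary mass of the root and the stationary mass of the leaves are all $\gtrsim1/(mB^2)$. Started at the root, the walk therefore mixes in polynomial time (Sinclair and Jerrum 1989).

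At stationarity, the leaves have probabilities proportional to $\hat Z_t$. The last step of Algorithm 1, carried out with (F4), accepts with probability $\gtrsim B^{-2}$ and corrects these weights to $N(t)$. Given $t$, (F4) fills the ordinary columns.

For counting, $\sum_t\hat Z_t$ equals the total edge weight at the root times the ratio of the stationary masses of the leaves and the root. Multiplying by the mean of $N(t)/\hat Z_t\in[1/B,B]$ over sampled leaves gives $Z_\tau$. Polynomially many samples estimate each factor to any inverse polynomial relative error. This proves (b). Choosing the profile in proportion to the estimates of $G_\tau Z_\tau$ proves (c). □

## 4 Application examples

### 4.1 Mining the most informative itemsets

**Corollary 1** *Fix $d$, $k$, $s$ and $\delta$. Let the margins be $\delta$-unsaturated, and let $T$ be computable in polynomial time. Each of the following can be done with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$:*

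(a) *If $I$ involves at most $d$ items, estimate $p(I)$ to additive error $\varepsilon$.*

(b) *If $I$ and $T$ depend only on the table of the same $d$ items, estimate $p(I)$ to relative error $\varepsilon$. Here $T$ is given as a function of that table.*

(c) *If the candidates have size at most $s$, find $k$ of them whose $p$ value is within $\varepsilon$ of the optimum of Problem 1.*

*Proof* For (a), average over samples from Theorem 2(c). For (b), apply Theorem 2(b) to the numerator and the denominator of $p(I)$. For (c), apply (a) with $d=ks$ and error $\varepsilon/2$ to each of the polynomially many families. Taking medians of repeated runs makes all estimates accurate simultaneously. □

Part (b) covers the sum of the lifts of any itemsets on $d$ items. It remains valid when the *p* value is exponentially small, with no normality assumption.

### 4.2 Forbidden cells

Algorithms based on permanents or matroid intersection allow arbitrary cells to be forced to zero. Theorem 2 has no such extension unless P = NP, because deciding emptiness becomes NP-hard for a single itemset of size three.

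To see this, take an instance of exact cover with $m$ triples on $3q$ elements. Give each triple a row of sum three and each element a column of sum one. Add three columns, each of sum $m-q$, and require their joint support to be $m-q$. Allow a row to use only its own elements and the three added columns.

Every row then has all of the added columns or none. The $q$ rows with none form an exact cover, and every exact cover arises in this way. Padding with $m$ disjoint triples on new elements ensures that the added columns are at most half full. The margins are then unsaturated by the example in Sect. 2.1.

## 5 Related work

Gionis et al. (2007) introduced swap randomization to data mining. Hanhijärvi et al. (2009) added itemset constraints, proved the general sampling problem hard, and proposed the approximate chain used by Lijffijt et al. (2014). Preti et al. (2024) showed that local moves of bounded size fail to connect the matrices with given margins and a given number of butterflies. We know of no earlier polynomial-time guarantee for general itemset constraints on the class of margins studied here.

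Without itemset constraints, arbitrary margins can be handled by the algorithm of Jerrum et al. (2004), and Fu et al. (2026) proved that the swap chain always mixes rapidly. Chen and Liu (2026) approximately count common bases of two matroids and Hadamard products of log-concave measures. Section 4.2 indicates why such methods do not directly cover itemsets. The dynamic program for bounded row sums follows Miller and Harrison (2013).

Asymptotic formulas for the number of binary matrices are known for sparse margins with $Rc_{\max}=o(L^{2/3})$ (Greenhill et al. 2006), for dense margins whose maximum entropy matrix stays away from zero and one (Barvinok and Hartigan 2013), and for nearly regular margins (Liebenau and Wormald 2023). Barvinok (2010) treats all margins, up to a factor $(mn)^{O(m+n)}$. Theorem 1 is less precise than an asymptotic formula, but it holds throughout the unsaturated class and is precise enough for the tree walk.

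Our lower bound rests on the Bethe-type inequality (F3). The upper bound follows the entropy method of Radhakrishnan (1997), which Anari and Rezaei (2019) used to compare the permanent with its Bethe approximation. Here the negative term $\mathcal S$ in (11) is kept and used to absorb the errors. De Bie (2011) proposed maximum entropy models as an alternative to randomization. Theorem 1 quantifies the gap between the two approaches when the row sums are kept exact.

## 6 Conclusions

For unsaturated margins, the null model with exact supports on a bounded number of items can be sampled and counted approximately in polynomial time. The reason is that the maximum entropy model meets all constraints with a probability equal, up to a polynomial factor, to a product of one-column probabilities. Open questions include polynomial running time for arbitrary margins, an exponent independent of the number of items, and a version fast enough for practical use.
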